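\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}

\newcommand{\sse}{\subseteq}
\newcommand{\opt}{\mathsf{Opt}}
\newcommand{\optaug}{\mathsf{OptAug}}
\newcommand{\offline}{\alpha_{\sf off}}
\newcommand{\online}{\alpha_{\sf on}}
\newcommand{\mapx}{\alpha_{\sf mm}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\F}{\mathbb{F}}

\begin{document}

\title{Tight Lower Bounds for Reducing Robust Covering to\\ Offline, Online and MaxMin Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that a covering problem comes with three subroutines: an $\offline$-approximate offline algorithm, an $\online$-competitive online algorithm, and an $\mapx$-approximate algorithm for finding the costliest scenario. How well can one solve its two-stage robust version? Gupta, Nagarajan and Ravi obtained the ratio $O(\offline\,\online\,\mapx)$.

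We show that this product is optimal for all values of the three parameters, among algorithms that make polynomially many oracle calls. When the parameters are constants, it is also optimal for arbitrary deterministic polynomial-time algorithms, on an explicit promise problem, unless $\mathrm{NP}\sse\mathrm{P/poly}$. For $p$-system uncertainty sets with an exact offline oracle, we prove a tight oracle lower bound of $\Omega(p\,\online)$.

The oracle bounds hold even if the covering function is submodular, and stays within a factor $4$ of submodular after any partial solution is bought. The same authors left open whether approximate submodularity helps in robust optimization. In the oracle model it does not: with $n$ requirements and exact offline and max-min oracles, the optimal ratio is $\Theta(\sqrt n)$ with or without this property, already under a cardinality constraint.
\end{abstract}

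\section{Introduction}

In a two-stage robust covering problem we are given a family $\Omega$ of scenarios, each a set of requirements. We buy some elements today. Tomorrow a scenario is revealed, and we must finish covering it at prices inflated by a factor $\lambda$. The aim is to minimize the total payment in the worst case.

Gupta, Nagarajan and Ravi~\cite{GNR} gave a reduction that applies to every such problem. It uses an offline algorithm that augments a partial solution, a deterministic online algorithm, and a max-min algorithm that finds an expensive scenario for a partial solution. If these have ratios $\offline$, $\online$ and $\mapx$, the robust problem is approximated within
\begin{equation}\label{eq:product}
O(\offline\cdot\online\cdot\mapx)
\end{equation}
\cite[Theorem 4.2]{GNR}. When $\Omega$ is a $p$-system they dispense with the max-min algorithm and obtain $O(p\,\offline\,\online)$ \cite[Theorem 5.1]{GNR}.

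There are reasons to suspect that these bounds are loose. The robust problem has only two stages, and the online algorithm enters the proof for what the authors call a technical reason. Under cardinality constraints, their companion paper~\cite{GNRk} beats the online ratio for every problem that it considers. And even if each of the three losses is needed separately, one might hope to pay only their sum. This leads to the question: \emph{must the offline, online and max-min ratios multiply?} In this paper we show that they must.

\paragraph{Submodularity.}
In~\cite{GNR}, online algorithms take over the role that submodularity plays in constrained maximization. That paper closes by leaving open whether approximate submodularity of the covering function helps for the robust problem, even under a cardinality constraint. Its two examples, minimum cut and Steiner tree, have a stronger property: they remain (approximately) submodular after any partial solution has been bought, since buying edges only deletes or contracts them. A convincing counterexample should share this property, so we control every \emph{residual function} $X\mapsto\optaug(X\mid S)$, the cost of extending a partial solution $S$ to cover $X$.

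\paragraph{Our Results and Techniques.}
The following bounds hold for randomized algorithms that make polynomially many oracle calls and have unlimited computation. Here $n$ is the number of requirements.

\begin{center}\small
\begin{tabular}{|l|l|l|l|}\hline
{\bf Uncertainty set} & {\bf Subroutines} & {\bf Upper bound} & {\bf Lower bound}\\ \hline\hline
Cardinality & exact offline, exact max-min & $\sqrt n$ (Prop.~\ref{prop:upper}) & $\Omega(\sqrt n)$ (Thm.~\ref{thm:card})\\ \hline
$p$-system & exact offline, online & $O(p\,\online)$ \cite{GNR} & $\Omega(p\,\online)$ (Thm.~\ref{thm:psys})\\ \hline
General & offline, online, max-min & $O(\offline\online\mapx)$ \cite{GNR} & $\Omega(\offline\online\mapx)$ (Thm.~\ref{thm:general})\\ \hline
\end{tabular}
\end{center}

Each lower bound is proved in two forms. In the first, all residual functions are exactly submodular, and the instance size is exponential in the square of the ratio. In the second, the covering function is submodular, all residual functions are within a factor $4$ of submodular, and the size is polynomial in the ratio.

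The starting point (Section~\ref{sec:discount}) is a problem with a bulk discount. Any set $X$ of requirements can be covered at cost about $\alpha+|X|$, but the purchase does not help requirements outside $X$. We then hide a second method of covering that has similar prices, but whose fixed charge $\alpha$ is paid only once. The robust optimum pays this charge in the first stage. An exact offline oracle, however, never has a reason to reveal it. Obtaining such a discount with polynomially many elements, while keeping all residual functions nearly submodular, is the most technical step.

This forces the factor $\online$, and it also explains why the factors multiply (Sections~\ref{sec:psys} and~\ref{sec:general}). Requirements that the algorithm cannot make cheap act as decoys. The max-min oracle may keep returning them, and so conceal a scenario that is $\mapx$ times costlier still. When that scenario arrives, the offline oracle overpays for it by a further factor $\offline$.

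In Section~\ref{sec:explicit} we remove the oracles. For any constant parameters there is a promise problem whose three subroutines run in polynomial time, and for which no deterministic polynomial-time algorithm beats~\eqref{eq:product} by more than an absolute constant, unless $\mathrm{NP}\sse\mathrm{P/poly}$.

Our covering problems are built for the purpose. They determine the limits of the general theorems of~\cite{GNR}, and do not give new hardness for Steiner tree or multicut. We also do not address the dependence on the number of knapsack constraints.

\subsection{Related Work}

Dhamdhere et al.~\cite{DGRS} introduced robust covering with listed scenarios, and Feige et al.~\cite{FJMM} introduced the cardinality-constrained model and the use of online algorithms for it. The earlier lower bounds that we know of reflect one source of difficulty at a time. Robust set cover with $m$ sets is hard within $\Omega(\log n+\log m/\log\log m)$~\cite{FJMM}, the sum of an offline and a max-min hardness. Set packing gives a hardness of $p^{1/2-\epsilon}$ under $p$ cardinality constraints~\cite{GNR}, and the result of Lee, Svensson and Thiery~\cite{LST} gives $\Omega(p)$ for $p$-systems in the same way. Neither involves the online ratio. The hardness result of Khandekar et al.~\cite{KKMS} for Steiner forest uses non-uniform inflation, which is outside our model. The distance of natural covering functions from submodularity is studied in~\cite{GNR} and by B\"ohm et al.~\cite{BBLM}.

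Several of our tools are borrowed. Hiding a random set from an oracle algorithm is standard~\cite{SF,GHIM}, as is a $p$-system with a hidden large set (see, e.g.,~\cite{BV}). The threshold rule in Section~\ref{sec:poly} resembles the equal-split cost-sharing mechanism~\cite{MS}. Replacing a hidden set by the encoding of a unique satisfying assignment is due to Dobzinski and Vondr\'ak~\cite{DV}. We combine it with prefix pruning, familiar from work on membership comparable sets (see~\cite{Siv}), and with Ko's tournament argument~\cite{Ko}.

\section{Preliminaries}

\subsection{Robust covering problems}

We use the notation of~\cite{GNR}. A covering problem has elements $E$ with costs $c$, and $n$ requirements, each given by the upward-closed family of subsets of $E$ that satisfy it. For $S\sse E$ and a set $X$ of requirements, $\optaug(X\mid S)$ is the least cost of a set $A$ such that $S\cup A$ satisfies all of $X$. The functions $\optaug(\cdot\mid S)$ are the \emph{residual functions}, and $\opt=\optaug(\cdot\mid\emptyset)$ is the \emph{covering function}.

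A robust instance also has a downward-closed family $\Omega$ of scenarios and a number $\lambda\ge1$. A solution consists of a set $E_0$ and, for each $X\in\Omega$, a set $E_X$ such that $E_0\cup E_X$ satisfies $X$. Its objective value is $c(E_0)+\lambda\max_{X\in\Omega}c(E_X)$. The family $\Omega$ is a \emph{$p$-system} if, within any set of requirements, the sizes of the maximal members of $\Omega$ differ by a factor of at most $p$. We write $x_+=\max\{x,0\}$.

\subsection{The oracle model}

An algorithm is given $E$, $c$, $n$ and $\lambda$. It may ask which requirements a set $S$ satisfies, and whether a set $X$ lies in $\Omega$. It also has some of the following oracles.
\begin{itemize}
\item \emph{Offline:} given $X$ and $S$, returns an augmentation of cost at most $\offline\cdot\optaug(X\mid S)$.
\item \emph{Online:} given a sequence of requirements, returns the solution of a fixed deterministic $\online$-competitive online algorithm on it.
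\item \emph{Max-min:} given $S$, returns a scenario $X\in\Omega$ that maximizes $\optaug(X\mid S)$ within a factor $\mapx$.
\end{itemize}
The first stage makes queries and outputs $E_0$. The second stage receives a scenario $X$ and the whole history, makes further queries, and outputs $E_X$. A randomized algorithm is a distribution over deterministic ones.

\subsection{Approximately submodular functions}

Call $f$ \emph{$\rho$-submodular} if $g\le f\le\rho g$ for some monotone submodular $g$ with $g(\emptyset)=0$. This property is preserved by sums, by truncation $f\mapsto\min\{f,C\}$ for a constant $C\ge0$, and by convolution with nonnegative weights $y$,
\[ f^y(X):=\min_{Y\sse X}\ \big(f(Y)+y(X\setminus Y)\big). \]
Indeed, these operations preserve monotone submodularity (see~\cite{Lov}), and we can apply them to $g$.

A problem has \emph{type A} if all its residual functions are submodular. It has \emph{type B} if $\opt$ is submodular and all its residual functions are $4$-submodular. Our oracle lower bounds all take the following form.

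\begin{definition}\label{def:hard}
A class of robust instances with oracles is \emph{$\Gamma$-hard} if for every integer $\ell\ge4$ it supports two distributions,
\begin{itemize}
\item one on type A instances of size $2^{O(\Gamma^2)}\ell^{O(1)}$, and
\item one on type B instances of size $(\Gamma\ell)^{O(1)}$,
\end{itemize}
on each of which every randomized algorithm making at most $2^{\ell-4}$ queries per stage has expected approximation ratio at least $\Gamma/128$. The constants in the exponents are absolute.
\end{definition}

\subsection{Capping}

To \emph{cap} a covering problem at an integer $B$ is to declare that every set of cost at least $B$ satisfies all requirements. We do this only when costs are integers and there are at least $B$ elements of unit cost. The residual function of $S$ then becomes
\begin{equation}\label{eq:cap}
\min\{(B-c(S))_+,\ \optaug(\cdot\mid S)\},
\end{equation}
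so capping preserves $\rho$-submodularity. It also preserves competitive ratios. We follow the online algorithm until its cost is about to reach $B$, and then buy unit elements to make the cost exactly $B$. Both the online cost and the optimum are thereby truncated at $B$.

\section{Covering Problems with Bulk Discounts}\label{sec:discount}

This section builds the component used in all our lower bounds.

\begin{definition}
Let $\alpha,L,N$ be positive integers with $N\ge\max\{\alpha,2\}$. An \emph{$(N,\alpha,L)$-discount problem} is a covering problem with $N$ requirements and integer costs such that:
\begin{enumerate}
\item[(D1)] $|X|\,L\le\opt(X)\le(\alpha+4|X|)L$ for every $X$;
\item[(D2)] whenever $c(S)\le NL/4$, some requirement $i$ has $\optaug(\{i\}\mid S)\ge\alpha L/2$.
\end{enumerate}
\end{definition}

The simplest example is the \emph{block problem}. For each nonempty $Y\sse[N]$ it has one element, of cost $(\alpha+4|Y|)L$, which satisfies exactly the requirements in $Y$. Property (D1) is clear. Property (D2) holds because a set of cost at most $NL/4$ leaves some requirement unsatisfied. The block problem suffices for all our type A instances, and a reader interested only in these can proceed to Section~\ref{sec:keys}.

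\subsection{A Discount Problem of Polynomial Size}\label{sec:poly}

With polynomially many elements, a block has to be a set of elements, so it can be partly bought. If $S$ contains almost all of several overlapping blocks, the residual problem is an arbitrary instance of set cover, which can be far from submodular. We avoid this in two steps. First, partial blocks give partial credit, and credits add up. This makes the residual functions submodular up to an additive error. Second, the credit that a requirement needs decreases as more requirements are satisfied. This turns the additive error into a constant factor.

\begin{theorem}\label{thm:poly}
If $N\ge\max\{\alpha,2\}$ and $L\ge(320N^6)^3$, there is an $(N,\alpha,L)$-discount problem with $O(N^2L^2)$ unit-cost elements, in which $\opt$ is submodular and every residual function is $2$-submodular.
\end{theorem}

Put $w=\lceil L^{2/3}\rceil$ and $\Delta=32N^3L^{2/3}$, so that $10N^3\Delta\le L$. Choose a prime $q\in[4NL,8NL]$. The \emph{layer} of a nonempty set $Y\sse[N]$ is
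\[ \Sigma_Y=\Big\{\big(x,\ \textstyle\sum_{i\in Y}x^{i-1}\big):x\in\F_q\Big\}\sse\F_q^2. \]
Each layer has $q$ points, and two layers share fewer than $N$. For a set $F$ define its \emph{credit vector} $\theta(F)\in\mathbb R^N$, and a norm on $\mathbb R^N$, by
\[ \theta(F)=\sum_{Y}\big(|F\cap\Sigma_Y|-w\big)_+\cdot\frac{\one_Y}{\alpha+|Y|},
\qquad \|u\|=\alpha\max_i|u_i|+\sum_i|u_i|. \]
Note that $\|\one_Y\|=\alpha+|Y|$. Up to an error $\Delta$, this norm is the price of credit.

\begin{claim}\label{cl:credit}
Let $|S|\le NL$.
\begin{enumerate}
\item[(a)] If $|A|\le3NL$, then $\|\theta(S\cup A)-\theta(S)\|\le|A|+\Delta$.
\item[(b)] For every $u\in[0,L]^N$ there is a set $A$ with $|A|\le\|u\|+\Delta$ and $\theta(S\cup A)\ge\theta(S)+u$.
\end{enumerate}
\end{claim}
\begin{proof}
(a) The set $F=S\cup A$ has at most $M=4NL$ elements. Call $Y$ heavy if $|F\cap\Sigma_Y|>w$. If there were $j=\lceil2M/w\rceil\le3M/w$ heavy sets, inclusion--exclusion would give
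\[ |F|>jw-Nj^2/2\ge2M-\tfrac92NM^2/w^2\ge M, \]
where we used $w^2\ge18N^2L$. So there are at most $2M/w\le8NL^{1/3}$ heavy sets. Only these contribute to $\theta(F)-\theta(S)$, and $Y$ contributes a vector of norm at most $|A\cap\Sigma_Y|$. By inclusion--exclusion again,
\[ \sum_{Y\text{ heavy}}|A\cap\Sigma_Y|\le|A|+N(8NL^{1/3})^2/2=|A|+\Delta. \]

(b) Write $u=\sum_jx_j\one_{Y_j}$, where the $Y_j$ are the at most $N$ nested level sets of $u$ and $x_j>0$. Then $\|u\|=\sum_jx_j(\alpha+|Y_j|)$. For each $j$, put $\lceil x_j(\alpha+|Y_j|)\rceil+w$ points of $\Sigma_{Y_j}\setminus S$ into $A$. This number is at most $3NL\le q-|S|$, so the points exist. The credit rises by at least $u$, and $|A|\le\|u\|+N(w+1)\le\|u\|+\Delta$.
\end{proof}

The \emph{deficit} of requirement $i$ is $d_i(F)=L-\theta_i(F)$. Let $k(F)$ be the largest $k\in\{0,\dots,N\}$ such that at least $k$ requirements have deficit at most $2k\Delta$. Say that $F$ \emph{reaches} $i$ if $d_i(F)\le2(k(F)+1)\Delta$. Adding elements lowers deficits and raises $k(F)$, so this condition is upward closed. The maximality of $k(F)$ leaves a gap:
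\begin{equation}\label{eq:gap}
\text{if $F$ reaches $i$, then } d_i(F)\le2k(F)\Delta.
\end{equation}
This is trivial if $k(F)=N$. Otherwise at most $k(F)$ requirements are reached, and at least $k(F)$ meet the stronger bound.

Let $r_S(X)$ be the least size of a set $A$ such that $S\cup A$ reaches all of $X$. For $|S|\le NL$, Claim~\ref{cl:credit}(b) gives $r_S(X)\le3NL$.

\begin{claim}\label{cl:two}
If $|S|\le NL$, then $r_S$ is $2$-submodular.
\end{claim}
\begin{proof}
Write $d_i=d_i(S)$. Let $u^X(x)$ be the vector with entries $(d_i-x)_+$ on $X$ and $0$ elsewhere. Observe that
\begin{equation}\label{eq:shift}
u^X(x)\ne0\quad\Longrightarrow\quad\|u^X(x-\Delta)\|\ge\|u^X(x)\|+\Delta.
\end{equation}
Let $t_k$ be the least size of a set $A$ with $k(S\cup A)\ge k$, and define
\[ g_k(X)=\big\|u^X((2k+1)\Delta)\big\|,\qquad g(X)=\min_{0\le k\le N}\big(t_k+g_k(X)\big). \]
The function $g$ is monotone, and $g(\emptyset)=t_0=0$. We show that $g/2\le r_S\le g$ and that $g$ is submodular.

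For the upper bound fix $k$, and let $u=u^X((2k+2)\Delta)$. To reach $X$ it is enough to buy a set attaining $t_k$ together with a set that raises $\theta(S)$ by $u$. If $u=0$ the second set can be empty. Otherwise it needs at most $\|u\|+\Delta\le g_k(X)$ elements, by Claim~\ref{cl:credit}(b) and~\eqref{eq:shift}.

For the lower bound let $A$ attain $r_S(X)$, and let $k=k(S\cup A)$. Then $|A|\ge t_k$. By~\eqref{eq:gap}, adding $A$ raises the credit by at least $u^X(2k\Delta)$. If $g_k(X)>0$, then Claim~\ref{cl:credit}(a) and~\eqref{eq:shift} give $|A|\ge\|u^X(2k\Delta)\|-\Delta\ge g_k(X)$. So in all cases $2|A|\ge t_k+g_k(X)$.

For submodularity, let $\kappa(0)=0$ and $\kappa(j)=\alpha+j$ for $j\ge1$. This sequence is increasing and concave, and
\[ g_k(X)=\int_{(2k+1)\Delta}^{\infty}\kappa\big(|\{i\in X:d_i>x\}|\big)\,dx. \]
Hence each $g_k$ is submodular, and $g_k-g_{k'}$ is monotone when $k\le k'$. Let $k$ and $k'$ attain $g(X)$ and $g(X')$, where $k\le k'$ by symmetry. Then
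\[ g_k(X)-g_k(X\cap X')\ \ge\ g_{k'}(X)-g_{k'}(X\cap X')\ \ge\ g_{k'}(X\cup X')-g_{k'}(X'). \]
Rearranging and adding $t_k+t_{k'}$ gives $g(X)+g(X')\ge g(X\cap X')+g(X\cup X')$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
The elements are the points of $\F_q^2$, together with disjoint sets $P_{ij}$ of $\lceil L/N\rceil$ new elements for $(i,j)\in[N]^2$. A set $F$ satisfies $i$ if it reaches $i$ and contains $P_{ij}\cup P_{ji}$ for all $j$. We cap this problem at $NL$. The residual function of $S$ is zero if $|S|>NL$. Otherwise it equals $\min\{NL-|S|,\ r_S+\pi_S\}$, where $\pi_S(X)$ counts the missing elements of the sets $P_{ij}$ needed by $X$. Since $\pi_S$ is a coverage function, Claim~\ref{cl:two} shows that every residual function is $2$-submodular.

Now take $S=\emptyset$. By~\eqref{eq:gap}, a reached requirement has credit at least $L-2N\Delta$, while credit $L$ is always sufficient. So Claim~\ref{cl:credit} gives
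\[ \big|r_\emptyset(X)-\kappa(|X|)L\big|\le5N^2\Delta\le\frac{L}{2N}.
\qquad\text{Also,}\quad \pi_\emptyset(X)=|X|\,(2N-|X|)\,\lceil L/N\rceil. \]
These two formulas imply (D1). For incomparable $X$ and $X'$, the function $r_\emptyset$ violates the submodular inequality by at most $2L/N$. The function $\pi_\emptyset$ satisfies it with slack $2\,|X\setminus X'|\,|X'\setminus X|\,\lceil L/N\rceil\ge2L/N$. Hence $\opt$ is submodular.

Finally let $|S|\le NL/4$. Claim~\ref{cl:credit}(a) gives $\|\theta(S)\|\le NL/4+\Delta$, so some $i$ has $\theta_i(S)\le L/4+\Delta$. Its credit must rise by at least $3L/4-3N\Delta$ before it is reached. Therefore $r_S(\{i\})\ge\alpha(3L/4-3N\Delta)-\Delta\ge\alpha L/2$. Since also $NL-|S|\ge\alpha L/2$, we obtain (D2).
\end{proof}

\subsection{Hiding a Reusable Solution}\label{sec:keys}

Each robust instance below has a cap $B$ and an integer $z$ with $\ell\le z\le L$. Until Section~\ref{sec:explicit} we take $z=\max\{\ell,(320N^6)^3\}$, so that Theorem~\ref{thm:poly} applies.

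To create a \emph{secret of size $s$}, add $s$ new \emph{columns}, each consisting of $R\ge2B$ unit-cost elements. (We take $R=2B$ until Section~\ref{sec:explicit}.) The secret contains one element from each column, chosen uniformly and independently.

The \emph{keyed version} of a discount problem has a secret $K_0$ of size $(\alpha+1)L$, called the \emph{key}, and a secret $K_i$ of size $4L$ for each requirement $i$. A set satisfies $i$ if it does so in the discount problem, or if it contains $K_0\cup K_i$. Once the key is bought, each requirement costs at most $4L$.

\begin{lemma}\label{lem:keyed}
For every choice of the secrets:
\begin{enumerate}
\item[(a)] if $S$ contains fewer than $z$ secret elements, its residual function in the keyed version is the same as in the discount problem;
\item[(b)] the keyed block problem has type A, and the keyed problem of Theorem~\ref{thm:poly} has type B.
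\end{enumerate}
\end{lemma}
\begin{proof}
(a) Suppose that an augmentation relies on secrets for a nonempty set $X'$ of requirements. It then buys at least $(\alpha+1+4|X'|)L-z\ge(\alpha+4|X'|)L$ column elements. By (D1), we can replace these by a solution for $X'$ in the discount problem at no extra cost.

(b) Fix $S$, and let $y_i=|K_i\setminus S|$ for $0\le i\le N$. In the block problem, let $X'$ be the part of $X$ not covered by the blocks in $S$. As $y_i\le4L$ for $i\ge1$, a solution that completes the key has no need for new blocks. So the residual cost of $X$ is
\[ y(X')+\min\Big\{y_0,\ \ \alpha L\cdot\one[X'\ne\emptyset]+\sum_{i\in X'}(4L-y_i)\Big\}, \]
which is submodular.

In the problem of Theorem~\ref{thm:poly}, let $f$ be the residual function without secrets. With secrets it becomes $f'=\min\{f,\ y_0+f^y\}$. Since $f^y\le f$, we have
\[ \max\big\{\min\{f,y_0\},\ f^y\big\}\ \le\ f'\ \le\ \min\{f,y_0\}+f^y. \]
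Thus $f'$ is within a factor $2$ of the $2$-submodular function on the right, and is $4$-submodular. By (a), $\opt$ is unchanged.
\end{proof}

\paragraph{Public answers.}
The \emph{public problem} of an instance has the same elements and the same cap, but secrets satisfy nothing in it. Call a set $S$ \emph{informed} if $c(S)<B$ and $S$ contains at least $z$ secret elements in total. All our secrets have size at least $z$, so an uninformed set satisfies the same requirements in the true and public problems.

On an informed set, our offline and max-min oracles answer optimally. On an uninformed set they give a \emph{public answer}, which depends on no random choice. For the offline oracle this is a fixed optimal augmentation in the public problem. Our online algorithms never depend on the random choices.

\begin{lemma}\label{lem:hide}
A set $S$ chosen independently of the secrets is informed with probability at most $2^{-\ell}$.
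\end{lemma}
\begin{proof}
If $c(S)<B$, then $S$ has fewer than $B$ column elements. Any $z$ of them are all secret with probability at most $R^{-z}$. The union bound gives $(B/R)^z\le2^{-\ell}$.
\end{proof}

We apply this as follows. Fix the coins of an algorithm, and consider its \emph{blind run}, in which every query receives the public answer. The queries and output of this run are independent of the secrets. The true run agrees with it up to the first query whose true answer is not the public one.

\section{Lower Bounds for Cardinality and $p$-System Uncertainty Sets}\label{sec:psys}

We first use a single keyed problem to show that submodularity is no substitute for a good online algorithm. We then combine many copies to make the loss multiply with $p$.

\subsection{Cardinality Constraints}

\begin{theorem}\label{thm:card}
For every positive integer $\alpha$, the following class is $\alpha$-hard: there are $n=4\alpha^2$ requirements, $\Omega=\{X:|X|\le1\}$, and the oracles have $\offline=\mapx=1$ and $\online=\alpha+4$.
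\end{theorem}
\begin{proof}
Take a keyed $(N,\alpha,L)$-discount problem with $N=4\alpha^2$ and $L=z$. Cap it at $B=\alpha^2L=NL/4$, and let $\lambda=\alpha$. Lemma~\ref{lem:keyed}(b) gives the required types.

The public max-min answer is a singleton of largest public residual cost. By Lemma~\ref{lem:keyed}(a), the offline and max-min oracles are exact. The online algorithm buys an optimal public solution for each new requirement separately. By (D1) it is $(\alpha+4)$-competitive.

Buying the key gives objective value at most $(\alpha+1)L+4\lambda L\le6\alpha L$. By Lemma~\ref{lem:hide}, with probability at least $1/2$ no query or output of the blind first stage is informed, so the true output $E_0$ is uninformed. If $c(E_0)\le B/2$, then (D2), Lemma~\ref{lem:keyed}(a) and~\eqref{eq:cap} give a requirement of residual cost at least $\min\{B/2,\alpha L/2\}=\alpha L/2$. So the objective value is at least $B/2$ in either case, and the expected ratio is at least $\alpha/24$.
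\end{proof}

The ratio $\Omega(\sqrt n)$ is matched without using submodularity or an online algorithm.

\begin{proposition}\label{prop:upper}
With exact offline and max-min oracles, every robust covering problem has a $\sqrt n$-approximation algorithm that makes $O(n)$ queries.
\end{proposition}
\begin{proof}
Let $\Phi^*$ and $T^*$ be the first-stage cost and the uninflated second-stage cost of an optimal solution. If $\lambda\le\sqrt n$, buy nothing in the first stage, and pay at most $\lambda(\Phi^*+T^*)$. Otherwise start from $X=\emptyset$. Repeatedly compute an optimal solution $F$ for $X$, and add to $X$ a scenario that $F$ does not satisfy. After at most $n$ additions $F$ satisfies every scenario, and $c(F)\le\Phi^*+nT^*$. Buy $F$. In both cases we pay at most $\sqrt n\,(\Phi^*+\lambda T^*)$.
\end{proof}

\noindent{\bf Remark:} Let $m=|E|$. Against $\mathrm{poly}(m)$ queries, Theorem~\ref{thm:card} gives the ratio $m^{\Omega(1)}$ for type B (take $\ell=n$), and $\Omega(\sqrt{\log m})$ for type A (take $\ell=2^n$). We do not know whether a ratio polynomial in $m$ can be forced when every residual function is exactly submodular.

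\subsection{$p$-System Constraints}

As in~\cite[Theorem 5.1]{GNR}, the algorithm now has offline and online oracles and can test membership in $\Omega$, but has no max-min oracle.

\begin{theorem}\label{thm:psys}
For all positive integers $p$ and $\alpha$, the class of instances in which $\Omega$ is a $p$-system, $\offline=1$ and $\online=2\alpha+8$ is $p\alpha$-hard.
\end{theorem}
\begin{proof}
Let $\Gamma=p\alpha$, and set
\[ N=64\Gamma^2,\qquad L=z,\qquad\lambda=8\Gamma^2,\qquad M=\lambda\ell L,\qquad B=\Gamma M. \]
There are $2\Gamma$ \emph{groups}. Each consists of $p\ell$ pairs of disjoint copies of a keyed $(N,\alpha,L)$-discount problem, with independent secrets. Each group also has a \emph{master} element of cost $M$ that satisfies all its requirements. The whole problem is capped at $B$. Its residual functions arise from those of the copies by sums and truncations, so it has the required type, and the public offline answers are exact.

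Choose a random group $j^*$, and let $H$ contain one random copy from each of its pairs. A set $X$ is in $\Omega$ if it has at most one requirement from each copy, and either $|X|\le\ell$ or all the copies it meets are in $H$. This is a $p$-system. Indeed, consider a set of requirements that meets $s$ copies. If $s\le\ell$, its maximal subsets in $\Omega$ all have size $s$. Otherwise their sizes lie between $\ell$ and $p\ell$.

In each group the online algorithm serves requirements separately, at cost at most $(\alpha+4)L$ each. If this would take its spending in the group above $M$, it buys the master instead. For $k$ requirements in a group it pays at most $2\min\{M,(\alpha+4)kL\}$, and the optimum pays at least $\min\{M,kL\}$. So it is $(2\alpha+8)$-competitive.

All the keys together cost $4\Gamma p\ell(\alpha+1)L\le M$. Buying them and the master of $j^*$ leaves each scenario with cost at most $4\ell L$. Hence the optimum is at most $6M$.

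The public answer to a membership query rejects all sets of size above $\ell$. For a fixed query it is wrong with probability at most $2^{-\ell}$. Together with Lemma~\ref{lem:hide}, this shows that with probability at least $3/4$ the first stage outputs the set $E_0$ of its blind run, and $E_0$ is uninformed. We claim that with probability at least $1/2$ the objective value is at least $B/4$, which gives an expected ratio of at least $\Gamma/48$.

We may assume $c(E_0)\le B/2$. Then $E_0$ spends $M$ or more on at most $\Gamma/2$ groups, and $j^*$ is among these with probability at most $1/4$. Suppose that it is not. Then its master is not bought, and $E_0$ spends more than $NL/4$ on at most $4M/(NL)=\ell/2$ of its copies. By (D2) and Lemma~\ref{lem:keyed}(a), at least $p\ell/2$ copies in $H$ each have a requirement whose residual cost in that copy is at least $\alpha L/2$. These requirements form a scenario of residual cost at least $\min\{B/2,\ M,\ \Gamma\ell L/4\}=\Gamma\ell L/4$. Multiplying by $\lambda$ gives $B/4$.
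\end{proof}

\section{Lower Bound for General Uncertainty Sets}\label{sec:general}

We now prove that the product~\eqref{eq:product} is optimal.

\begin{theorem}\label{thm:general}
For all positive integers $\alpha,\beta,\mu$, the class of instances with $\online=\alpha+4$, $\offline=\beta$ and $\mapx=\mu$ is $\alpha\beta\mu$-hard.
\end{theorem}

Let $\Gamma=\alpha\beta\mu$, and set
\[ N=4\Gamma^2,\qquad L=4\beta z\ell,\qquad\lambda=\Gamma,\qquad B=\Gamma^2L=NL/4,\qquad h=\Gamma\ell. \]
Let $r$ be a prime in $(h,2h]$. Choose $j^*\in[4\Gamma]$ and a function $\eta:[h]\to\F_r$ uniformly at random. The instance has the following parts.
\begin{itemize}
\item \emph{Decoys.} These are the requirements $D$ of one keyed $(N,\alpha,L)$-discount problem.
\item \emph{Groups.} For $j\in[4\Gamma]$, group $j$ has the requirements $W_j=\{j\}\times[h]\times\F_r$, and a \emph{master} element of cost $\Gamma L$ that satisfies all of them. Each $v\in W_j$ has a \emph{private} element of cost $\beta z$ that satisfies $v$, and a secret $K_v$ of size $2z$. Containing $K_v$ satisfies $v$ if $j=j^*$, and has no effect otherwise.
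\item \emph{Fee and cap.} Every requirement needs, in addition, one common \emph{fee} element of cost $\Gamma L$. The resulting problem is capped at $B$.
\item \emph{Scenarios.} The family $\Omega$ consists of the single decoys, the sets of at most $\ell$ requirements from one group, and all subsets of $H=\{(j^*,x,\eta(x)):x\in[h]\}$.
\end{itemize}

Before capping, the residual cost of $X$ given $S$ is
\begin{equation}\label{eq:residual}
e\cdot\one[X\ne\emptyset]\ +\ f(X\cap D)\ +\ \sum_j\min\Big\{m_j,\ \sum_{v\in X\cap W_j}y_v\Big\}.
\end{equation}
Here $e,m_j\in\{0,\Gamma L\}$ are the unpaid costs of the fee and the masters, $f$ is the residual function of the keyed problem, and $y_v$ is the cost of serving $v$ by its private element or, if $v\in W_{j^*}$ and this is cheaper, by its secret. So the instance has the same type as the keyed problem.

The next two claims hold for every choice of $j^*$, $\eta$ and the secrets. The public max-min answer is a decoy $i$ for which the residual cost in the discount problem is largest.

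\begin{claim}[Oracles]\label{cl:oracles}
On uninformed sets, the public offline answer is $\beta$-approximate and the public max-min answer is $\mu$-approximate. There is an $(\alpha+4)$-competitive online algorithm that does not depend on $j^*$, $\eta$ or the secrets.
\end{claim}
\begin{proof}
If $c(S)\ge B$ all residual costs vanish. So let $S$ be uninformed with $c(S)<B$. Truncation preserves approximation ratios, so it is enough to consider~\eqref{eq:residual}.

\emph{Offline.} By Lemma~\ref{lem:keyed}(a), the true and public problems differ only in the prices $y_v$ for $v\in W_{j^*}$. If the private element of $v$ is not in $S$, its public price is $\beta z$. Its true price is at least $z$, because $S$ misses more than $z$ elements of $K_v$.

\emph{Max-min.} The returned decoy $i$ is a costliest decoy, and $f(\{i\})\ge\alpha L/2$ by (D2). Apart from the fee, a set of $\ell$ group requirements costs at most $\beta z\ell=L/4$, and $H$ costs at most $2zh=\mu\cdot\alpha L/2$. The fee is the same for all nonempty scenarios.

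\emph{Online.} Buy the fee at the first request. Serve each decoy separately, at cost at most $(\alpha+4)L$. In each group buy private elements, until their total would exceed $\Gamma L$, and then buy the master. This is within a factor $\alpha+4$ of the optimum on the decoys, by (D1), and within a factor $2$ on each group $j\ne j^*$. The fee and group $j^*$ cost at most $3\Gamma L$ together, and the optimum pays $\Gamma L$ for the fee.
\end{proof}

Say that $E_0$ \emph{protects} group $j$ if it spends at least $\Gamma L/8$ on the master and private elements of that group.

\begin{claim}[Gap]\label{cl:gap}
The optimum is at most $8\Gamma L$. In any solution of objective value less than $B/8$, the set $E_0$ protects fewer than $\Gamma$ groups, and either it protects $j^*$ or $E_0\cup E_H$ is informed.
\end{claim}
\begin{proof}
The fee, the key and the master of $j^*$ cost at most $4\Gamma L$. After buying them, every scenario costs at most $4L$. This proves the first statement.

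In a solution of value less than $B/8$ we have $c(E_0)<\Gamma^2L/8$, so fewer than $\Gamma$ groups are protected. We also have $c(E_H)<\Gamma L/8$, and hence $c(E_0\cup E_H)<B$. If $j^*$ is not protected, then $E_0\cup E_H$ spends less than $\Gamma L/4$ on its master and private elements. The master costs $\Gamma L$, and the private elements of $H$ cost $\beta zh=\Gamma L/4$ in total. So some $v\in H$ is satisfied through $K_v$, and $E_0\cup E_H$ is informed.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
The size bounds are immediate from the parameters. Fix the coins of the algorithm. In the blind run of the first stage, answer membership queries by rejecting all sets of size above $\ell$. Each such answer is wrong with probability at most $r^{-\ell}\le2^{-\ell}$. The output $E_0$ of this run is a fixed set.

Continue the blind run into the second stage on the scenario $H$, now answering membership queries truthfully. This continuation depends on $j^*$ and $\eta$, but not on the secrets. So Lemma~\ref{lem:hide} applies to all its queries and to its final set $E_0\cup E_H$. A union bound over at most $2^{\ell-3}+1$ events shows that, with probability at least $3/4$, the true run equals the blind run and $E_0\cup E_H$ is uninformed.

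If $E_0$ protects fewer than $\Gamma$ groups, it protects $j^*$ with probability at most $1/4$. So by Claim~\ref{cl:gap}, with probability at least $1/2$ the objective value is at least $B/8$. This is at least $\Gamma/64$ times the optimum.
\end{proof}

\noindent{\bf Remark:} Theorem~\ref{thm:general} covers every $\online\ge5$, by rounding the three ratios down to integers. Here and in the abstract, optimality for all values of the parameters is meant up to constant factors in those parameters: we make no claim about online algorithms whose ratio is below $5$, or below $10$ in Theorem~\ref{thm:psys}.

\section{Hardness without Oracles}\label{sec:explicit}

An oracle lower bound leaves open that a better reduction could look inside the subroutines. We rule this out for constant parameters. We use two known results.
\begin{itemize}
\item \emph{List decoding}~\cite{GS}. Given $M$ distinct points of $\F_R^2$, all polynomials of degree at most $d$ that pass through more than $\sqrt{dM}$ of them can be listed in time polynomial in $M$, $d$ and $R$.
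\item \emph{Isolation}~\cite{VV}. If polynomial-size circuits find the satisfying assignment of every uniquely satisfiable CNF formula, then $\mathrm{NP}\sse\mathrm{P/poly}$.
\end{itemize}

\begin{theorem}\label{thm:explicit}
Fix positive integers $\alpha,\beta,\mu$. There is a class of robust covering instances of type A, defined by a promise on the input, with the following properties.
\begin{enumerate}
\item Feasibility and membership in $\Omega$ can be tested in polynomial time. There are deterministic polynomial-time algorithms with $\online=\alpha+4$, $\offline=\beta$ and $\mapx=\mu$.
\item Unless $\mathrm{NP}\sse\mathrm{P/poly}$, no deterministic algorithm whose two stages run in polynomial time has ratio less than $\alpha\beta\mu/64$.
\end{enumerate}
\end{theorem}
\begin{proof}
An input is a triple $(\varphi,\varphi',J)$. Here $\varphi$ and $\varphi'$ are CNF formulas on $\ell$ variables, promised to have unique satisfying assignments $a$ and $a'$. The list $J$ contains at most $4\Gamma$ distinct bit strings of equal length, where $\Gamma=\alpha\beta\mu$. For a bit string $b$, let $P_b$ be the polynomial with coefficient vector $b$.

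The input describes the instance of Section~\ref{sec:general}, built from the block problem with $z=9\beta\Gamma^2\ell^2$, and with the random choices replaced as follows.
\begin{itemize}
\item The index $j^*$ is the position in $J$ of the string that is a prefix of $a$, or $1$ if there is none.
\item The function $\eta$ is $P_a$, evaluated over $\F_r$.
\item The column size $R$ is the least prime exceeding both $2B$ and the total number of columns. Index the columns by distinct $x\in\F_R$, and the elements of each column by $\F_R$. The secret element of column $x$ is $P_{aa'}(x)$, where $aa'$ is the concatenation.
\end{itemize}
The block problem has a constant number of elements, so the instance has polynomial size.

{\bf (1)} A set of more than $\ell$ requirements from one group lies on at most one polynomial of degree less than $\ell$. So we can test membership in $\Omega$ by interpolating, and checking the result against $\varphi$ and $J$.

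Given $S$ with $c(S)<B$, view its column elements as fewer than $B$ points of $\F_R^2$. Since $2\ell B=8\beta\Gamma^2\ell^2z<z^2$, we can list all polynomials of degree less than $2\ell$ through at least $z$ of these points, and check them against $\varphi$ and $\varphi'$. If $S$ is informed, this finds $a$ and $a'$. We then know the entire instance, and can test feasibility and solve the offline and max-min problems exactly from~\eqref{eq:cap} and~\eqref{eq:residual}. For max-min, the candidates are the decoys, the $\ell$ costliest requirements of each group, and $H$. If $S$ is uninformed, we compute the public answers in the same way. Claim~\ref{cl:oracles} now gives the three ratios.

{\bf (2)} Suppose that an algorithm has ratio less than $\Gamma/64$. Its solutions have value less than $B/8$, so Claim~\ref{cl:gap} applies to them. Given $\varphi$ and $\varphi'$, start with the list $J$ containing only the empty string, and repeat the following $\ell$ times. Replace each string by its two one-bit extensions, run the first stage on $(\varphi,\varphi',J)$, and keep the strings whose groups are protected. Fewer than $\Gamma$ strings are kept each time, so the list never exceeds $2\Gamma$ strings.

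If the prefix of $a$ is always kept, we have computed $a$ from $\varphi$ and $\varphi'$ alone. Otherwise there is a round in which it is dropped, and in that round $j^*$ is unprotected. Given $a$, we can identify this round, construct $H$ and run the second stage on it. By Claim~\ref{cl:gap} the set $E_0\cup E_H$ is informed, and list decoding yields $a'$.

Say that one formula \emph{unlocks} another if these procedures, tried with the two formulas in both orders, compute the assignment of the second when given that of the first. We have shown that of any two formulas, equal or not, one unlocks the other. So in any finite set of uniquely satisfiable formulas on $\ell$ variables, some member unlocks at least half of the set. Apply this repeatedly to those described by at most $s$ bits. We obtain $O(s)$ formulas that together unlock all of them. With these formulas and their assignments as advice, polynomial-size circuits find all the assignments. Hence $\mathrm{NP}\sse\mathrm{P/poly}$.
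\end{proof}

\end{document}
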